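# The Exact Robustness Threshold for Sums of Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani showed that an accurate polynomial ridge function with a dense direction in $\mathbb R^d$ cannot withstand $\ell_\infty$ perturbations much larger than $d^{-1/2}$. We determine how far this impossibility extends to sums of ridge functions, that is, to networks with one hidden layer. For every bounded law of i.i.d. features, our matching bounds make the following principle precise:

> *Adding ridge functions buys robustness exactly to the extent that the features lie near a lattice.*

The critical radius solves $\eta(\epsilon)\sqrt d\asymp1$, where $\eta$ is an explicit functional of the characteristic function of one feature. It is $d^{-1/2}$ for features with a density, $d^{-1/4}$ for binary features, and $d^{-1/3}$ for features with values $0,1,\sqrt2$. Below it, $d$ cosine units attain the Bayes risk under attack. Polynomially above it, no network of polynomial total weight does so unless the link function is a polynomial. For finitely supported features, we also find the exact limit of the optimal adversarial risk of cosine networks above the threshold.

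## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be a random input and its response. The standard and adversarial risks of a predictor $f$ are

$$R(f)=\mathbb E\,(f(X)-Y)^2,\qquad R_\epsilon(f)=\mathbb E\sup_{\|\Delta\|_\infty\le\epsilon}(f(X+\Delta)-Y)^2 .$$

Bahmani [Bah24] bounds their sum from below by a multiple of the mean local sharpness

$$L_\epsilon(f)=\mathbb E\sup_{\|\Delta\|_\infty\le\epsilon}(f(X+\Delta)-f(X))^2 .$$

The main example in that work is regression over the functions $\langle\theta,x\rangle^p$. For isotropic data and a dense direction, accuracy and robustness become incompatible at radii of order $d^{-1/2}$.

That argument uses only moments of $X$, so it covers discrete features. For such features the obstruction must come from the function class, because rounding each coordinate undoes any attack of small constant radius. Rounding and then applying a ridge function takes two hidden layers. This leaves open the class in between: how large an attack can a *sum* of ridge functions withstand?

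### Related Work

For linear predictors, precise trade-offs are derived in [JSH20, DS23]. The closest antecedent besides [Bah24] is [Nak19], which exhibits a problem with binary features where linear classifiers fail at a constant radius and rounding succeeds. The benefit of rounding also appears in [SST+18].

It is shown in [LJZ+22], by a VC dimension argument, that some linearly separable data require exponentially large robust networks. Random features and other training regimes of shallow networks are analyzed in [HJ22, DB22]. The laws of robustness in [BS23, Shm26] concern Lipschitz interpolation of noisy samples.

Depth separation results show that one hidden layer can be exponentially less efficient than two, in width [ES16, SRV24] or in norm [POW+24]. The construction in [SRV24] uses boxes around the vertices of a cube, and the recent preprint [Pre26] removes weight restrictions for a product of two-interval laws. These works study approximation under a prescribed distribution. Our target is itself a ridge function on clean data, and we ask at which vanishing radius it becomes hard to represent robustly. To our knowledge, this radius was not known even for binary features.

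We borrow several ideas. Sampling a finite network from a mixture is the Maurey–Barron argument [Bar93]. Random dual lattice frequencies are used to approximate periodic functions in [AR05]. Comparing a characteristic function with its derivative is the Stein–Tikhomirov method [Tik80], and our use of a vanishing linear term is in the spirit of the bounds for symmetric polynomials in [GY20]. Our formula for the risk has the staircase shape known, without an adversary, for random features [GMMM21].

### Contributions and Remarks

For a single ridge function the relevant quantity is $\epsilon\sqrt d$. We show that for sums it becomes $\kappa=\eta(\epsilon)\sqrt d$, with $\eta$ defined in (1). The resulting thresholds are as follows.

| Law of one feature, before standardization | Order of $\eta(\epsilon)$ | Critical radius |
|---|---|---|
| Has a density | $\epsilon$ | $d^{-1/2}$ |
| $m$ atoms in badly approximable position | $\epsilon^{m/(m-1)}$ | $d^{-1/2+1/(2m)}$ |
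| Atoms $0,1,\sqrt2$ | $\epsilon^{3/2}$ | $d^{-1/3}$ |
| Lattice, such as atoms $\pm1$ or $0,1,2$ | $\epsilon^2$ | $d^{-1/4}$ |

Thus the radius in [Bah24] remains the threshold for a much larger class whenever the features have a density, even one with gaps in its support. It can be exceeded for discrete features, but no feature law has a critical radius beyond $d^{-1/4}$. Above the threshold, and for finitely supported features, each further Hermite degree of the target costs a cosine network a factor of order $\kappa$ in weight.

Our lower bounds restrict the total outer weight. They allow any width, any inner weights, and discontinuous activations. The exact order of the weight is obtained for cosine units. For arbitrary activations we lose a factor of at most $d$ in the weight, which does not affect the critical exponent. We do not treat unbounded outer weights or dependent features.

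## 2 Problem Setup and the Main Result

The coordinates of $X$ are i.i.d. with a law $\mu$ of mean zero and variance one. The response is

$$Y=g(S)+Z,\qquad S=\langle\theta,X\rangle,\qquad\|\theta\|_2=1,$$

where $Z$ is independent of $X$, centered, and of variance $\sigma^2$. For a fixed $b\ge1$ we assume

$$|X_j|\le b,\qquad|\theta_j|\le b/\sqrt d\qquad\text{for all }j .$$

The link $g$ is continuous and grows at most polynomially. With $G$ standard Gaussian and $h_j$ the orthonormal Hermite polynomials, put

$$\hat g_j=\mathbb E\,g(G)h_j(G),\qquad T_k(g)=\sum_{j>k}\hat g_j^2 .$$

Let $\mathcal F_V$ be the class of finite sums $\sum_l\psi_l(\langle w_l,x\rangle)$, where the $\psi_l$ are Borel functions with $\sum_l\|\psi_l\|_\infty\le V$. Only values on $[-b-1,b+1]^d$ will matter. Hence ReLU networks with one hidden layer and polynomially bounded width and parameters are covered by $V=d^{O(1)}$. Let $\mathcal C_V\subset\mathcal F_V$ consist of the cosine networks $\sum_lc_l\cos(\langle w_l,x\rangle+\beta_l)$ with $\sum_l|c_l|\le V$.

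Write $\phi(u)=\mathbb Ee^{iuX_1}$ and $D(u)=1-|\phi(u)|^2$. For $0<\epsilon\le1$ define

$$\eta=\eta(\epsilon)=\min_{u\ge1}\left\{\frac{D(u)}u+\epsilon^2u\right\},\qquad\kappa=\eta(\epsilon)\sqrt d .\tag{1}$$

The first term is small if the feature lies near a lattice of spacing $2\pi/u$. The second penalizes lattices that are too fine relative to the attack. The definition, with the trial value $u=1/\epsilon$, gives

$$\epsilon^2\le\eta(\epsilon)\le2\epsilon,\qquad\eta(\epsilon/2)\ge\eta(\epsilon)/4 .\tag{2}$$

**Theorem 1.** *Fix $\mu,b,g,\sigma$ and an integer $k\ge0$. Let $d\to\infty$, with $\theta,\epsilon,V$ depending on $d$.*

*(i) If $\kappa\to0$ and $V\to\infty$, however slowly, then*

$$\inf_{f\in\mathcal C_V}R_\epsilon(f)\to\sigma^2 ,$$

*and networks with $d$ units suffice.*

*(ii) If $\kappa\to\infty$ and $V=o(\kappa^{k+1})$, then*

$$\liminf_{d\to\infty}\ \inf_{f\in\mathcal C_V}R_\epsilon(f)\ge\sigma^2+T_k(g).$$

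*The same bound holds over $\mathcal F_V$ if $\kappa\to\infty$ and $dV=o(\kappa^{k+1})$.*

*(iii) Suppose $\mu$ has finite support, $\epsilon\to0$, and $\kappa\to\infty$. There is a constant $C_0=C_0(\mu,g,k)$ such that $V\ge C_0\kappa^k$ implies*

$$\limsup_{d\to\infty}\ \inf_{f\in\mathcal C_V}R_\epsilon(f)\le\sigma^2+T_k(g).$$

In the setting of (iii), the optimal adversarial risk over $\mathcal C_V$ therefore converges to exactly $\sigma^2+T_k(g)$ whenever $\kappa^k\ll V\ll\kappa^{k+1}$. In contrast, the optimal standard risk tends to $\sigma^2$ as soon as $V\to\infty$.

Part (ii) is proved in Section 4, and parts (i) and (iii) in Section 5. The proofs share the following facts.

First, for a square integrable function $F$ of $X$, put

$$\mathcal E_\epsilon(f,F)=\Big\|\sup_{\|\Delta\|_\infty\le\epsilon}|f(X+\Delta)-F|\Big\|_{L^2}.$$

Exchanging the supremum with the expectation over $Z$, and using the triangle inequality, respectively give

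$$R_\epsilon(f)\ge\sigma^2+\mathcal E_\epsilon(f,g(S))^2,\tag{3}$$

$$R_\epsilon(f)^{1/2}\le\big(\sigma^2+\|g(S)-F\|_{L^2}^2\big)^{1/2}+\mathcal E_\epsilon(f,F).\tag{4}$$

Second, Hoeffding's inequality gives $\|S\|_{L^q}\lesssim b\sqrt q$. Together with the central limit theorem, this shows that $\mathbb Eh(S)\to\mathbb Eh(G)$ for every continuous $h$ of polynomial growth.

Third, if $f(x)=\int e^{i\langle w,x\rangle}d\lambda(w)$ for a finite complex measure $\lambda$, let $\|f\|_{\mathsf A}$ be the total variation of $\lambda$. This is a Banach algebra norm that dominates the supremum norm. It does not increase under conjugation or composition with a linear map. Members of $\mathcal C_V$ satisfy $\|f\|_{\mathsf A}\le V$. Conversely, discretizing $\lambda$ shows that every real $f$ with $\|f\|_{\mathsf A}\le V$ is a limit of members of $\mathcal C_V$, uniformly on compact sets.

## 3 Critical Radii in Least Squares Regression

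We first evaluate (1). Implicit constants in this section depend on $\mu$.

Let $\|t\|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$. A vector $\alpha\in\mathbb R^r$ is *badly approximable* if, for some $c>0$,

$$\max_j\|q\alpha_j\|_{\mathbb T}\ge cq^{-1/r}\qquad\text{for all integers }q\ge1 .$$

A classical example is $\alpha_j=2^{j/(r+1)}$, $1\le j\le r$ [Sch80, Chapter II].

**Proposition 2.** *The following hold as $\epsilon\to0$.*

*(a) If $\limsup_{u\to\infty}|\phi(u)|<1$, in particular if $\mu$ has a density, then $\eta\asymp\epsilon$.*

*(b) If $\mu$ is supported on an arithmetic progression, then $\eta\asymp\epsilon^2$.*

*(c) If the support of $\mu$ is an affine image of $\{0,1,\alpha_1,\dots,\alpha_{m-2}\}$, where $m\ge3$ and $\alpha$ is badly approximable, then $\eta\asymp\epsilon^{m/(m-1)}$.*

*Proof.* In case (a) we have $|\phi(u)|<1$ for $u\ne0$, since otherwise $|\phi|$ would be periodic. Thus $D\gtrsim1$ on $[1,\infty)$, and $\eta\gtrsim\epsilon$. In case (b), $D$ vanishes at some $u\ge1$, so $\eta\lesssim\epsilon^2$. The reverse bounds are in (2).

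For (c), put $r=m-2$. Let $s$ be the absolute value of the slope of the affine map, and let $t=su/(2\pi)$. With $X_1'$ an independent copy of $X_1$,

$$D(u)=\mathbb E\big(1-\cos(u(X_1-X_1'))\big)\asymp\delta(t)^2,\qquad\delta(t)=\max\{\|t\|_{\mathbb T},\|t\alpha_1\|_{\mathbb T},\dots,\|t\alpha_r\|_{\mathbb T}\}.$$

Suppose $u\ge1$, and let $q$ be an integer nearest to $t$. If $q=0$, then $\delta(t)\ge t\gtrsim1$. Otherwise,

$$cq^{-1/r}\le\max_j\|q\alpha_j\|_{\mathbb T}\le(1+\|\alpha\|_\infty)\,\delta(t).$$

Hence $D(u)\gtrsim u^{-2/r}$ in both cases, and

$$\eta\gtrsim\inf_{u>0}\{u^{-1-2/r}+\epsilon^2u\}\asymp\epsilon^{(r+2)/(r+1)}.$$

Conversely, let $Q=\epsilon^{-r/(r+1)}$. Dirichlet's theorem gives an integer $1\le q\le Q$ with $\delta(q)\lesssim Q^{-1/r}$. Bad approximability forces $q\gtrsim Q$. Taking $u=2\pi q/s$ in (1) gives the matching upper bound. $\square$

**Corollary 3.** *Let $\gamma_*$ equal $1/2$, $1/4$, and $(m-1)/(2m)$ in cases (a), (b), and (c), respectively. Suppose $g$ is not a polynomial, and let $\epsilon=d^{-\gamma}$.*

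- *If $\gamma>\gamma_*$, then cosine networks with $d$ units and any diverging weight budget attain $R_\epsilon(f)\to\sigma^2$.*
- *If $0<\gamma<\gamma_*$, then $\liminf_d\inf_{f\in\mathcal F_V}R_\epsilon(f)>\sigma^2$ for every polynomially bounded $V$.*

*For every law $\mu$, the second conclusion holds when $0<\gamma<1/4$.*

*Proof.* If $\gamma>\gamma_*$, then $\kappa\to0$ and Theorem 1(i) applies. If $\gamma<\gamma_*$, then $\kappa$ grows at least as a positive power of $d$. By (2), this is also true for every $\mu$ when $\gamma<1/4$. Thus $dV=o(\kappa^{k+1})$ for some fixed $k$. Theorem 1(ii) applies, and $T_k(g)>0$ because $g$ is not a polynomial. $\square$

For example, take Rademacher features, $\epsilon=d^{-\gamma}$ with $0<\gamma<1/4$, and $V=d^a$ with $a>0$. Unless $2a/(1-4\gamma)$ is an integer,

$$\inf_{f\in\mathcal C_V}R_\epsilon(f)\longrightarrow\sigma^2+\sum_{j>2a/(1-4\gamma)}\hat g_j^2 .$$

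For the link $g(s)=s^p$ of [Bah24], we have $T_{p-1}(g)=p!$ and $T_p(g)=0$. In the setting of Theorem 1(iii), a cosine network of weight $O(\kappa^p)$ has vanishing excess adversarial risk. Every cosine network of weight $o(\kappa^p)$ has excess at least $p!-o(1)$. For binary features, the weight needed for robustness is therefore of order exactly $(\epsilon^2\sqrt d)^p$.

## 4 A Necessary Condition for Robustness

We use an attack that does not depend on the predictor. Fix an integer $n\ge1$. Let $U$ be the sum of $2n$ independent vectors, each uniform on $[-\epsilon/(4n),\epsilon/(4n)]^d$ and independent of $X$. Set

$$\widetilde X=X-S\theta+U .$$

This perturbation is admissible on the event $\mathcal B=\{|S|\le\epsilon\sqrt d/(2b)\}$.

For discrete features, $\widetilde X$ may still determine $S$. We show that a single frequency extracts very little of this information. Define

$$e_k=\sum_{|I|=k}\ \prod_{j\in I}\theta_jX_j,\qquad H_k=e_k/\|e_k\|_{L^2}.$$

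By independence, the $H_k$ are orthonormal. The number $k!\|e_k\|_{L^2}^2$ is the probability that $k$ independent indices with law $(\theta_j^2)_j$ are distinct. Consequently,

$$\|e_k\|_{L^2}^2\ge\frac{(1-kb^2/d)^k}{k!}\ge(2k)^{-k}\qquad\text{for }1\le k\le d/(2b^2).\tag{5}$$

**Lemma 4.** *For every real $u$,*

$$|\phi'(u)|^2\le D(u),\qquad\big|\phi'(u)\overline{\phi(u)}+u\big|\le\frac{4b}\eta\big(D(u)+\epsilon^2u^2\big).$$

*Proof.* The first bound is the Cauchy–Schwarz inequality applied to $\phi'(u)=i\mathbb E[X_1(e^{iuX_1}-\phi(u))]$.

Taylor's formula gives $|\phi'(u)+u|\le bu^2/2$ and $|\phi(u)-1|\le u^2/2$. Since $|\phi'|\le1$, the left side of the second bound is at most $bu^2$, and also at most $1+|u|$. It is therefore at most $2b\min\{u^2,|u|\}$. It remains to show that

$$D(u)+\epsilon^2u^2\ge\tfrac12\eta\min\{u^2,|u|\}.$$

For $|u|\ge1$ this follows from (1). For $0<|u|<1$, take $m=\lceil1/|u|\rceil\le2/|u|$. The inequality $1-\cos mt\le m^2(1-\cos t)$ implies $D(mu)\le m^2D(u)$. Hence

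$$\eta m|u|\le D(mu)+\epsilon^2m^2u^2\le m^2\big(D(u)+\epsilon^2u^2\big),$$

and division by $m^2$ finishes the proof. $\square$

**Lemma 5.** *There is a constant $C$, depending only on $b$, such that for $1\le k\le n\le d/(2b^2)$ and every $w\in\mathbb R^d$,*

$$\Big|\mathbb E\big[H_k\,e^{i\langle w,\widetilde X\rangle}\big]\Big|\le\left(\frac{Cn^2}{\sqrt k\,\kappa}\right)^k .$$

*Proof.* Put $v=w-\langle w,\theta\rangle\theta$ and $y=\epsilon^2\|w\|_2^2$. Then

$$\langle w,\widetilde X\rangle=\langle v,X\rangle+\langle w,U\rangle,\qquad\langle v,\theta\rangle=0,\qquad\epsilon^2\|v\|_2^2\le y .$$

For complex $t$, consider the polynomial

$$\Psi(t)=\sum_{m=0}^dt^m\,\mathbb E\big[e_me^{i\langle v,X\rangle}\big]=\prod_{j=1}^d\big(\phi(v_j)-it\theta_j\phi'(v_j)\big).$$

Write $\Sigma=\sum_jD(v_j)$. Applying $x\le e^{x-1}$ to the squared modulus of each factor yields

$$|\Psi(t)|^2\le\exp\Big(-\Sigma+2|t|\,\Big|\sum_j\theta_j\phi'(v_j)\overline{\phi(v_j)}\Big|+|t|^2\sum_j\theta_j^2|\phi'(v_j)|^2\Big).\tag{6}$$

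We evaluate this on the circle

$$|t|=t_0=\frac{\kappa}{16b^2(1+y/k)} .$$

Since $\sum_j\theta_jv_j=0$, we may add $v_j$ to each $\phi'(v_j)\overline{\phi(v_j)}$ in (6). By Lemma 4, the middle term in the exponent is then at most

$$\frac{8b^2t_0}\kappa(\Sigma+y)=\frac{\Sigma+y}{2(1+y/k)}\le\frac\Sigma2+\frac k2 .$$

Moreover, $t_0|\theta_j|\le\eta/16\le1/8$, so the last term is at most $\Sigma/64$. Thus $|\Psi(t)|\le e^{k/4}$ on the circle, and Cauchy's estimate gives

$$\big|\mathbb E\big[e_ke^{i\langle v,X\rangle}\big]\big|\le\left(\frac{16e^{1/4}b^2(1+y/k)}\kappa\right)^k .\tag{7}$$

The noise $U$ compensates for the growth in $y$. We have $\sin^{-2}x\ge x^{-2}+1/3$. For $0<|x|<\pi$ this follows from the Laurent series, whose coefficients are nonnegative, and for $|x|\ge\pi$ the right side is below one. Equivalently, $(\sin x/x)^2\le(1+x^2/3)^{-1}$. Therefore

$$\big|\mathbb Ee^{i\langle w,U\rangle}\big|\le\prod_j\Big(1+\frac{\epsilon^2w_j^2}{48n^2}\Big)^{-n}\le\Big(1+\frac y{48n^2}\Big)^{-k}\le\left(\frac{48n^2}{k(1+y/k)}\right)^k .$$

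Multiplying by (7) and normalizing by (5) proves the claim. $\square$

This yields a bound that holds in every dimension and for every target.

**Proposition 6.** *There is a constant $C$, depending only on $b$, with the following property. Suppose $1\le k\le n$ and $\rho=Cn^2/(\sqrt k\,\kappa)\le1/2$. For every real $f$ with $\|f\|_{\mathsf A}\le V$ and every function $F$ of $X$ in $L^4$,*

$$\mathcal E_\epsilon(f,F)\ge\Big(\sum_{j=k}^n(\mathbb E[FH_j])^2\Big)^{1/2}-\big(3V+\|F\|_{L^4}\big)\rho^k .$$

*Proof.* Since $\kappa\le2\sqrt d$, the condition on $\rho$ implies $n\le d/(2b^2)$ when $C$ is large. Let $\widetilde f=\mathbb E[f(\widetilde X)\mid X]$, so that $|\widetilde f|\le V$. Let $\Pi$ be the orthogonal projection onto the span of $H_k,\dots,H_n$.

Integrating Lemma 5 over the frequencies of $f$ gives $|\mathbb E[\widetilde fH_j]|\le V\rho^j$ for $k\le j\le n$. Hence $\|\Pi\widetilde f\|_{L^2}\le2V\rho^k$.

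By (2), $\epsilon\sqrt d\ge\kappa/2$. For large $C$, Markov's inequality then gives

$$\mathbb P(\mathcal B^c)\le\big(4b\|S\|_{L^{4k}}/\kappa\big)^{4k}\le\rho^{4k}.$$

On $\mathcal B$, the value $\widetilde f$ is an average of values of $f$ at admissible perturbations of $X$. It follows that

$$\begin{aligned}\mathcal E_\epsilon(f,F)&\ge\|(\widetilde f-F)\mathbf 1_{\mathcal B}\|_{L^2}\\&\ge\|\Pi(\widetilde f-F)\|_{L^2}-\|\widetilde f-F\|_{L^4}\,\mathbb P(\mathcal B^c)^{1/4}\\&\ge\|\Pi F\|_{L^2}-2V\rho^k-(V+\|F\|_{L^4})\rho^k .\qquad\square\end{aligned}$$

The choice $F=f(X)$ gives

$$\|\Pi f(X)\|_{L^2}\le L_\epsilon(f)^{1/2}+4V\rho^k .$$

Like the pseudo-Poincaré inequality of [Bah24], this bounds fluctuations by sharpness within a function class. It holds for discrete laws, which satisfy no Poincaré inequality for the usual gradient.

*Proof of Theorem 1(ii).* Put $p_r=\sum_j(\theta_jX_j)^r$. Then $p_1=S$ converges in law to $G$, while $p_2\to1$ in probability and $p_r\to0$ for $r\ge3$. Every fixed moment of each $p_r$ is bounded in $d$. Newton's identities, written as formal power series, state that

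$$\sum_jt^je_j=\exp\Big(\sum_{r\ge1}(-1)^{r-1}p_rt^r/r\Big).$$

Comparison with $e^{tG-t^2/2}=\sum_jt^jh_j(G)/\sqrt{j!}$ shows that $(S,H_j)$ converges in law to $(G,h_j(G))$. By uniform integrability, $\mathbb E[g(S)H_j]\to\hat g_j$.

Apply Proposition 6 with $F=g(S)$, with $k+1$ in place of $k$, and with $n$ fixed. The error term vanishes as $d\to\infty$. Letting $n\to\infty$ afterwards and using (3) proves the bound for all real $f$ with $\|f\|_{\mathsf A}\le V$, and hence for $\mathcal C_V$.

Now let $f=\sum_l\psi_l(\langle w_l,\cdot\rangle)\in\mathcal F_V$. We may assume $\|w_l\|_2=1$. Setting $\psi_l(s)=0$ for $|s|>(b+1)\sqrt d$ does not change $R_\epsilon(f)$. Let $U'$ be uniform on $[-\epsilon/2,\epsilon/2]^d$, and define $\bar f(x)=\mathbb Ef(x+U')$. Jensen's inequality gives

$$R_{\epsilon/2}(\bar f)\le R_\epsilon(f).$$

Some coordinate of $w_l$ has magnitude at least $d^{-1/2}$. Thus $\langle w_l,U'\rangle$ has a symmetric density $\nu_l\le\sqrt d/\epsilon$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

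$$\|\psi_l*\nu_l\|_{\mathsf A}\le\|\psi_l\|_{L^2(\mathbb R)}\|\nu_l\|_{L^2(\mathbb R)}\le\sqrt{2(b+1)d/\epsilon}\;\|\psi_l\|_\infty .$$

Since $\kappa\to\infty$, eventually $\epsilon\ge d^{-1/2}$, and so $\|\bar f\|_{\mathsf A}=O(dV)$. Halving the radius divides $\kappa$ by at most four, by (2). The case already proved, applied to $\bar f$ at radius $\epsilon/2$, completes the proof. $\square$

Proposition 6 also allows the degree to grow. For Rademacher features and $\theta_j=d^{-1/2}$, the function $H_p$ is a polynomial of degree $p$ in $S$. Bonami's inequality gives $\|H_p\|_{L^4}\le3^{p/2}$. Suppose $\kappa\to\infty$, and take $k=n=p=\lfloor c\kappa^{2/3}\rfloor$ with $c$ small enough that $\rho\le e^{-2}$. Every cosine network of weight at most $e^p$ then satisfies

$$\mathcal E_\epsilon(f,H_p)\ge1-4e^{-p},$$

while the zero predictor achieves $1$.

## 5 A Matching Sufficient Condition

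On a lattice, many frequencies represent the same function. Our construction chooses among them at random so that the frequency has mean zero, which cancels the first order effect of every perturbation. The same device works for features that are only near a lattice.

Let $u$ attain the minimum in (1), and write $\phi(u)=|\phi(u)|e^{i\beta}$. Define

$$J(z)=z-\frac{\sin(uz-\beta)}u,\qquad K(z)=\frac{1-\cos(uz-\beta)}u .$$

The function $J$ is a smooth version of rounding. The definitions and (2) give

$$\epsilon^2u\le\eta,\qquad\epsilon u\le2,\qquad\mathbb EK(X_1)=\frac{1-|\phi(u)|}u\le\eta,\qquad\mathbb EJ(X_1)=0 .\tag{8}$$

Using $1-\cos t=2\sin^2(t/2)$, we also have

$$J'=uK,\qquad|K'|^2\le2uK,\qquad K(x+\delta)\le2K(x)+u\delta^2 .\tag{9}$$

Since $u\ge1$, both $(J(x)-x)^2$ and $K(x)^2$ are at most $2K(x)$. In particular,

$$S'=\sum_j\theta_jJ(X_j)\qquad\text{satisfies}\qquad\|S'-S\|_{L^2}^2\le2\eta .\tag{10}$$

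For real $a$, let $M$ be a Poisson variable with mean $|a|/u$. Its generating function gives the identity

$$q_a(z):=\exp\big(iaJ(z)-|a|K(z)\big)=\mathbb E\exp\big(iaz-i\operatorname{sgn}(a)M(uz-\beta)\big).\tag{11}$$

Thus $\|q_a\|_{\mathsf A}\le1$. The random frequency $a-\operatorname{sgn}(a)Mu$ has mean zero and variance $|a|u$.

**Proposition 7.** *Let $g_0(s)=\sum_lc_l\cos(\omega_ls+\beta_l)$ be a finite sum with $\sum_l|c_l|=V$ and $|\omega_l|\le\Omega$, where $\Omega\ge1$. If $\kappa\le1$, there is $f\in\mathcal C_V$ with $d$ units such that*

$$\mathcal E_\epsilon(f,g_0(S))\le V\big(24\,\Omega\sqrt\kappa+d^{-1/2}\big).$$

*Proof.* Set $Q_\omega(x)=\prod_jq_{\omega\theta_j}(x_j)$. For $|\delta|\le\epsilon$, (8) and (9) give

$$K(X_j+\delta)\le2K(X_j)+\eta,\qquad|J(X_j+\delta)-J(X_j)|\le2\big(2K(X_j)+\eta\big).$$

The exponential function is $1$-Lipschitz on the closed left half-plane. Hence, for all admissible $\Delta$,

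$$|Q_\omega(X+\Delta)-e^{i\omega S}|\le|\omega|\,\Xi,\qquad\Xi=|S'-S|+3\sum_j|\theta_j|\big(2K(X_j)+\eta\big).$$

The sum $\sum_j|\theta_j|K(X_j)$ has mean at most $\kappa$ and variance at most $2\eta$. With (10) and $\eta\le\kappa\le1$, this yields

$$\|\Xi\|_{L^2}\le9\kappa+7\sqrt{2\eta}\le20\sqrt\kappa .$$

The function $f_\infty=\sum_lc_l\operatorname{Re}(e^{i\beta_l}Q_{\omega_l})$ therefore satisfies

$$\mathcal E_\epsilon(f_\infty,g_0(S))\le20V\Omega\sqrt\kappa .\tag{12}$$

It remains to reduce the width. Absorb the signs of the $c_l$ into the phases and choose $l$ with probability $|c_l|/V$. Using (11) independently in each coordinate, we can write

$$f_\infty(x)=V\,\mathbb E\cos(\langle W,x\rangle+\Phi),\qquad\mathbb EW_j^2\le\Omega|\theta_j|u .$$

Draw $d$ independent copies $(W^l,\Phi^l)$, and let

$$f(x)=\frac Vd\sum_{l=1}^d\cos(\langle W^l,x\rangle+\Phi^l).$$

We use the contraction inequality [LT91, Theorem 4.12]. For independent random signs $\xi_l$, a bounded set $\mathcal T\subset\mathbb R^d$, and $1$-Lipschitz functions $\tau_l$ vanishing at zero, it gives

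$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_l\xi_l\tau_l(t_l)\Big|\Big\|_{L^2}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_l\xi_lt_l\Big|\Big\|_{L^2}.$$

Fix $x$, and take norms over the sampling. The error at $\Delta=0$ has $L^2$ norm at most $V/\sqrt d$. For the increments in $\Delta$, we symmetrize at the cost of a factor two. We then apply contraction with $t_l=\langle W^l,\Delta\rangle$ and

$$\tau_l(t)=\cos(\langle W^l,x\rangle+\Phi^l+t)-\cos(\langle W^l,x\rangle+\Phi^l).$$

This gives

$$\begin{aligned}\Big\|\sup_{\|\Delta\|_\infty\le\epsilon}|(f-f_\infty)(x+\Delta)|\Big\|_{L^2}&\le\frac V{\sqrt d}+\frac{4V\epsilon}d\sum_j\Big\|\sum_l\xi_lW^l_j\Big\|_{L^2}\\&\le\frac V{\sqrt d}\Big(1+4\epsilon\sqrt{\Omega u}\sum_j|\theta_j|^{1/2}\Big)\\&\le V\big(d^{-1/2}+4\sqrt{\Omega\kappa}\big).\end{aligned}$$

The last line uses $\sum_j|\theta_j|^{1/2}\le d^{3/4}$ and $\epsilon^2u\le\eta$. By Fubini's theorem, some realization of $f$ obeys the same bound in $L^2$ over $X$. Combining it with (12) proves the claim. $\square$

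*Proof of Theorem 1(i).* Finite cosine sums are dense in Gaussian $L^2$, by uniqueness of the Fourier transform. Given $\delta>0$, fix such a sum $g_0$ with $\mathbb E(g(G)-g_0(G))^2\le\delta$. Its weight is eventually below $V$. Proposition 7 and (4), with $F=g_0(S)$, give networks with $d$ units and $\limsup R_\epsilon(f)\le\sigma^2+\delta$. Since $\delta$ is arbitrary and $R_\epsilon\ge\sigma^2$, the claim follows. $\square$

When $\kappa$ is large, the remaining error is no longer small. For finitely supported features we can cancel its dependence on $\Delta$ exactly, at a cost in weight.

**Lemma 8.** *Suppose $\mu$ has finite support $\mathcal A$, and $4\epsilon$ is smaller than the least gap between its atoms. There is a real function $\Lambda$ on $\mathbb R^d$ with $\|\Lambda\|_{\mathsf A}\le C_\mu\kappa$ such that, almost surely,*

$$\Lambda(X+\Delta)=\kappa\sin(S'/\kappa)\qquad\text{for all }\|\Delta\|_\infty\le\epsilon .$$

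*Proof.* Constants in this proof depend only on $\mu$. Let $\chi$ equal one on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Define

$$\zeta(z)=\sum_{x\in\mathcal A}\chi\Big(\frac{z-x}\epsilon\Big)\big(K(z)+iJ(x)-iJ(z)\big).$$

The summands have disjoint supports. By (8), $K(x)\le\eta/\mu(\{x\})$ at each atom $x$. For $|z-x|\le2\epsilon$, (8) and (9) then give

$$K(z)\lesssim\eta,\qquad|J'(z)|\lesssim\eta/\epsilon,\qquad|K'(z)|\lesssim\sqrt{u\eta}\le\eta/\epsilon .$$

Thus $\zeta$ is Lipschitz, with $|\zeta|\lesssim\eta$ and $|\zeta'|\lesssim\eta/\epsilon$, and its support has length $O(\epsilon)$. Apply the Cauchy–Schwarz inequality with weight $1+\epsilon^2w^2$ to its Fourier transform. By Plancherel's theorem,

$$\|\zeta\|_{\mathsf A}\lesssim\epsilon^{-1/2}\big(\|\zeta\|_{L^2(\mathbb R)}+\epsilon\|\zeta'\|_{L^2(\mathbb R)}\big)\lesssim\eta .$$

For $a\ge0$, put $\tilde q_a=q_ae^{a\zeta}$ and $\tilde q_{-a}=\overline{\tilde q_a}$. The Banach algebra property and (11) imply, for every real $a$,

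$$\|\tilde q_a\|_{\mathsf A}\le e^{C|a|\eta},\qquad\tilde q_a(x+\delta)=e^{iaJ(x)}\quad\text{for }x\in\mathcal A,\ |\delta|\le\epsilon .$$

The function

$$\Lambda(z)=\kappa\operatorname{Im}\prod_j\tilde q_{\theta_j/\kappa}(z_j)$$

has the required values, and $\|\Lambda\|_{\mathsf A}\le\kappa\exp(C\eta\|\theta\|_1/\kappa)\le e^C\kappa$. $\square$

*Proof of Theorem 1(iii).* Since $\epsilon\to0$, Lemma 8 applies for large $d$. Let $P=\sum_{j\le k}\hat g_jh_j$ and $f=P(\Lambda)$. For $\kappa\ge1$, submultiplicativity gives $\|f\|_{\mathsf A}\le C_0\kappa^k$.

The variables $J(X_j)$ are independent, centered, and bounded by $b+1$. Hence every fixed moment of $S'$ is bounded in $d$. We have $S'-S\to0$ in $L^2$ by (2) and (10). Moreover,

$$|\kappa\sin(S'/\kappa)-S'|\le\frac{|S'|^3}{6\kappa^2}.$$

By uniform integrability,

$$\mathcal E_\epsilon(f,P(S))=\big\|P\big(\kappa\sin(S'/\kappa)\big)-P(S)\big\|_{L^2}\to0 .$$

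Also, $\|g(S)-P(S)\|_{L^2}^2\to T_k(g)$. Finally, approximate $f$ within $1/d$ on $[-b-1,b+1]^d$ by a member of $\mathcal C_V$. Applying (4) with $F=P(S)$ completes the proof. $\square$

## References

- [AR05] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *Journal of the ACM*, 2005.
- [Bah24] S. Bahmani. A fundamental accuracy–robustness trade-off in regression and classification. arXiv:2411.05853.
- [Bar93] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.
- [BS23] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *Journal of the ACM*, 2023.
- [DB22] E. Dohmatob and A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864.
- [DS23] E. Dohmatob and M. Scetbon. Robust linear regression: phase-transitions and precise tradeoffs for general norms. arXiv:2308.00556.
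- [ES16] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
- [GY20] P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 2020.
- [HJ22] H. Hassani and A. Javanmard. The curse of overparametrization in adversarial training: precise analysis of robust generalization for random features regression. arXiv:2201.05149.
- [JSH20] A. Javanmard, M. Soltanolkotabi, and H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020.
- [LJZ+22] B. Li, J. Jin, H. Zhong, J. E. Hopcroft, and L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. *NeurIPS*, 2022.
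- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Nak19] P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532.
- [POW+24] S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.
- [Pre26] Depth separation and sharp approximation bounds under product distributions. Preprint, arXiv:2612.41251.
- [Sch80] W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer, 1980.
- [Shm26] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- [SRV24] I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248.
- [SST+18] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Mądry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.
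- [Tik80] A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25, 1980.
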